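\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\T}{\mathbb T}
\renewcommand{\P}{\mathbb P}
\newcommand{\Ub}{\mathbb U}
\newcommand{\err}{\mathcal E}
\newcommand{\bG}{\mathbf G}
\newcommand{\bB}{\mathbf B}
\newcommand{\bP}{\mathbf P}
\newcommand{\bX}{\mathbf X}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Aut}{Aut}

\title[Truncations of Random Elements of Compact Groups]{Truncations of Random Elements of Compact Groups and a Quantitative Converse to Voiculescu's Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask for which closed subgroups $G$ of the $N\times N$ unitary group the matrix
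\[
\Pi_1U\Pi_2U^*\Pi_1,
\]
with $U$ Haar distributed on $G$, follows the MANOVA law for all deterministic projections $\Pi_1,\Pi_2$ of given proportional ranks. We prove that this holds with failure probability $o(N^{-2/3})$ if and only if the restriction of $G$ to an invariant subspace of dimension $N-o(N)$ contains a full special orthogonal or symplectic group. Convergence in probability already forces this conclusion, except possibly when $G$ acts essentially through a Suzuki or Ree group. No other distribution on $G$ does better than Haar measure. We also determine, without exceptions, the compact groups whose Haar measure is asymptotically liberating in the sense of Anderson and Farrell. The proofs use the classification of finite simple groups.
\end{abstract}
\maketitle

\section{Introduction}

Which random changes of basis put every pair of subspaces in general position? The standard example is a Haar distributed element $U$ of the unitary group $\Ub(N)$. Voiculescu \cite{Voi91} showed that conjugation by $U$ makes bounded deterministic matrices asymptotically free from one another. In particular, let $\Pi_1,\Pi_2$ be any orthogonal projections of ranks $\lfloor pN\rfloor$ and $\lfloor qN\rfloor$. The empirical eigenvalue distribution of
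\begin{equation}\label{eq:matrix}
\Pi_1U\Pi_2U^*\Pi_1
\end{equation}
then converges to the MANOVA law
\[
\mu_{p,q}:=(1-\min(p,q))\delta_0+\max(p+q-1,0)\delta_1+\frac{\sqrt{(\lambda_+-x)(x-\lambda_-)}}{2\pi x(1-x)}1_{[\lambda_-,\lambda_+]}(x)\,dx,
\]
where $\lambda_\pm:=\big(\sqrt{p(1-q)}\pm\sqrt{q(1-p)}\big)^2$; see \cite{Wac80,Col05}. The orthogonal and symplectic groups also produce asymptotic freeness \cite{CS06}.

Several authors have sought the same effect from matrices with less randomness. Anderson and Farrell \cite{AF14} introduced asymptotically liberating sequences, built examples from signed permutations and Hadamard matrices, and asked for further ones. Farrell and Nadakuditi \cite{FN13} proposed Haar measure on a much smaller group, namely $\{V^{\otimes k}:V\in\Ub(n)\}$, and stated a local MANOVA law for it with arbitrary projections. That statement needs a restriction on the projections. For $k=2$, $\Pi_1=P\otimes I$ and $\Pi_2=I\otimes Q$, the matrix \eqref{eq:matrix} is the projection $P\otimes VQV^*$, which has no eigenvalue in $(0,1)$. The same choice contradicts their second theorem, in which one tensor factor is deterministic. The question behind their proposal remains: can \emph{any} small group replace $\Ub(N)$ for arbitrary projections?

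There are many candidates. Independent Haar unitaries stay asymptotically free from each other in tensor representations, even in very large ones \cite{CGM19,BC20,MS24}. Many structured matrices give the MANOVA law when a projection is chosen at random \cite{Kun23}. These results do not concern arbitrary deterministic matrices, and for product groups a different notion of independence appears \cite{NP25}. Among finite groups, the Clifford group reproduces the moments of Haar measure up to order three.

The closest earlier result is the theorem of Guralnick and Tiep \cite{GT05}, which proved a conjecture of Larsen. It implies that for $N\ge5$ a closed subgroup of $\Ub(N)$ on which $\E|\Tr U|^8$ has exactly the Haar value contains $SU(N)$. Hence no finite group in these dimensions is a unitary $4$-design \cite{BNRT18}. Freeness does not require such an equality. The groups $SO(N)$ and $\Ub(N-1)\oplus1$ are not even $2$-designs, yet both give the MANOVA law. To answer our question one must exhibit bounded matrices on which a group visibly fails.

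The question also arises in quantum information theory, where the mixed moments of free probability appear as out-of-time-ordered correlators \cite{RY17,FKP23} and have been used to detect non-universal circuits \cite{LPM24}. In this language, we show that a set of gates which can make all bounded observables free, at the rate achieved by Haar measure, generates a classical group on almost the whole space.

The precise statements come next, followed by some remarks and a description of the proof.

\section{Main result}

We write $\Tr$ for the trace and $\tr$ for the normalized trace, and we set
\[
\|X\|_2^2:=\tr X^*X,\qquad X^\circ:=X-(\tr X)I,\qquad \Var X:=\|X^\circ\|_2^2,\qquad X^U:=UXU^*.
\]
For projections $P,Q$, let $\err(P,Q)$ be the Wasserstein distance $W_1$ between the empirical eigenvalue distribution of $PQP$ and $\mu_{\tr P,\tr Q}$. It is symmetric in $P$ and $Q$ and is at most $1$.

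Let $G\subset\Ub(N)$ be a closed subgroup. We call a $G$-invariant subspace $V$ of dimension $M$ \emph{classical} if, in some orthonormal basis of $V$, the restriction $G|_V$ contains $SO(M)$ or the compact symplectic group $Sp(M)\subset\Ub(M)$. This includes the case $G|_V\supset SU(M)$, and we regard $V=0$ as classical. Define
\[
d(G):=\min\{N-\dim V:\ V\text{ is classical}\}.
\]
We say that $G$ has \emph{Suzuki--Ree type} if it has an irreducible invariant subspace of dimension greater than $N/2$ on which it acts, modulo scalars, as a group between $S$ and $\Aut(S)$, where $S$ is a finite simple group ${}^2B_2(r)$, ${}^2G_2(r)$ or ${}^2F_4(r)$.

\begin{theorem}\label{thm:main}
For all $p,q,\eps\in(0,1)$ there exist $\delta>0$ and $N_0$ such that the following hold for every $N\ge N_0$ and every closed subgroup $G\subset\Ub(N)$.

\textnormal{(a)} If $d(G)\ge\eps N$ and $U$ is a random element of $G$ with any distribution, then there are deterministic projections $\Pi_1,\Pi_2$ of ranks $\lfloor pN\rfloor,\lfloor qN\rfloor$ such that
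\[
\P\big(\err(\Pi_1,\Pi_2^U)>\delta\big)\ge
\begin{cases}
\delta&\text{if $G$ does not have Suzuki--Ree type},\\
\delta N^{-2/3}&\text{in all cases}.
\end{cases}
\]

\textnormal{(b)} If $d(G)\le\delta N$ and $U$ is Haar distributed on $G$, then for all deterministic projections $\Pi_1,\Pi_2$,
\[
\P\big(\err(\Pi_1,\Pi_2^U)>\eps\big)\le e^{-\delta N^2}.
\]
\end{theorem}

The second theorem concerns general matrices. A \emph{word of order $j$} is a product
\[
W=A_1B_1^UA_2B_2^U\cdots A_jB_j^U,
\]
where the $A_i$ and $B_i$ are deterministic, have trace zero and have operator norm at most $1$. Let $\Delta_m(U)$ be the supremum of $|\E\tr W|$ over all words of orders $1,\dots,m$. The pairs $(I,U_N)$ are asymptotically liberating in the sense of \cite[Section 2.2]{AF14} precisely when $\Delta_m(U_N)=O(1/N)$ for every $m$.

\begin{theorem}\label{thm:second}
There exist absolute constants $c>0$, $m_0$ and $N_0$, and constants $C_m$, such that the following hold for every $N\ge N_0$, every closed subgroup $G\subset\Ub(N)$ and every random element $U$ of $G$.
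\begin{enumerate}
\item[(a)] If $U$ is Haar distributed on $G$, then $\Delta_m(U)\le C_m(d(G)+1)/N$ for all $m$.
\item[(b)] If $G$ does not have Suzuki--Ree type, then $\Delta_{12}(U)\ge c\,d(G)/N$.
\item[(c)] In all cases, $\Delta_{m_0}(U)\ge c\min\big(d(G)/N,\,N^{-2/3}\big)$.
\end{enumerate}
In particular, if $U_N$ is Haar distributed on a closed subgroup $G_N\subset\Ub(N)$, then $(I,U_N)$ is asymptotically liberating if and only if $\sup_Nd(G_N)<\infty$.
\end{theorem}

\subsection{Remarks}
If $d(G)=o(N)$, then $\dim G\ge(\frac12-o(1))N^2$. Thus passing from $\Ub(N)$ to a subgroup can save at most a factor of about two in the number of parameters, if the MANOVA law is to hold for all projections with failure probability $o(N^{-2/3})$. Distributions that are not Haar measures, such as those of \cite{AF14}, can be far less random. The lower bounds then apply to the closed group generated by the support.

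Outside Suzuki--Ree type, parts (a) and (b) of Theorem~\ref{thm:second} show that for Haar measure on a group, asymptotic freeness of all bounded matrices to order twelve implies it to all orders. We have not optimized the number twelve. It cannot be lowered to three, since the qubit Clifford groups are $3$-designs \cite[Theorem 4]{BNRT18}.

We do not know whether a sequence of groups of Suzuki--Ree type can satisfy the MANOVA law in probability for all projections. The theorems only limit the rate at which this could happen.

\subsection{Outline of the Approach}
Free normal elements satisfy $\|[A,B]\|_2^2=2\Var A\Var B$. In Section~\ref{sec:comm} we show that the MANOVA law for all projections implies this identity asymptotically. In Section~\ref{sec:reduction} we show that the identity leaves only the classical groups and the finite groups of Lie type over large fields.

The latter groups need a different test, given in Section~\ref{sec:large}. Outside the Suzuki and Ree families, a long root subgroup and a random conjugate of it are often opposite subgroups of a copy of $SL_2$. They are then normalized by a common torus, and suitable functions of the two subgroups act as weighted shifts on its eigenvectors. A Ramsey argument finds many regions where the weights are almost constant. These regions give \eqref{eq:matrix} a positive proportion of eigenvalues outside the support of the MANOVA law. Section~\ref{sec:proofs} treats the classical groups and assembles the proofs.

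\section{The Commutator Condition}\label{sec:comm}

From now on $g$ denotes a Haar distributed element of $G$, and $c,C$ denote positive constants that may change from line to line. Set
\[
\pi_\eps(G):=\sup_{P,Q}\P\big(\err(P,Q^g)>\eps\big),
\]
where $P,Q$ range over projections of all ranks. Let $\pi^{p,q}_\eps(G)$ be the same supremum over ranks $\lfloor pN\rfloor$ and $\lfloor qN\rfloor$.

\begin{lemma}\label{lem:moments}
\textnormal{(a)} For every $\eps>0$ there are $m$ and $\eta>0$ such that, for projections in any dimension, $\max_{1\le j\le m}|\tr(P^\circ Q^\circ)^j|\le\eta$ implies $\err(P,Q)\le\eps$.

\textnormal{(b)} For any random unitary $U$ and any word $W$ of order at most $m$,
\[
\E|\tr W|^2\le2\Delta_{2m}(U)+2/N.
\]
\end{lemma}

\begin{proof}
(a) We have
\begin{equation}\label{eq:square}
(P^\circ)^2=(1-2\tr P)P^\circ+(\Var P)I.
\end{equation}
By this identity and cyclicity, $\tr(PQ)^k$ is an affine function of the numbers $\tr(P^\circ Q^\circ)^j$, $1\le j\le k$, with coefficients that are polynomials in $\tr P$ and $\tr Q$. These numbers vanish for free projections, so the constant term is the $k$th moment of $\mu_{\tr P,\tr Q}$. The claim follows because $1$-Lipschitz functions on $[0,1]$ vanishing at $0$ can be uniformly approximated by polynomials of bounded degree and coefficients.

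(b) We average over Weyl matrices, as is done in \cite{RY17}. These are $N^2$ unitaries, including $I$, that form an orthonormal basis for $\|\cdot\|_2$. If $T$ is uniform among them, then $\E_TTWT^*=(\tr W)I$. Writing $W=A_1Y$, we get
\[
|\tr W|^2=\E_T\tr\big((A_1^*TA_1)\,Y\,T^*\,Y^*\big).
\]
The case $T=I$ contributes at most $N^{-2}$, and otherwise $\tr T^*=0$. By Parseval's identity $\E_T|\tr A_1^*TA_1|\le1/N$, so centering $A_1^*TA_1$ costs at most $1/N$. What remains is twice a word of order at most $2m$.
\end{proof}

The next lemma allows us to use projections of any rank.

\begin{lemma}\label{lem:ranks}
For all $p,q,\eps\in(0,1)$ there are $\delta>0$ and $N_0$ such that $\pi^{p,q}_\delta(G)\ge\frac14\pi_\eps(G)$ for all $N\ge N_0$ and all $G$.
\end{lemma}

\begin{proof}
Given a projection $P_0$, define a random projection $P$ of rank $\lfloor pN\rfloor$ as follows. If $P_0$ has at least this rank, let $P$ be a uniformly distributed subprojection of $P_0$. Otherwise let $I-P$ be a uniformly distributed subprojection of $I-P_0$. We claim that for some $\delta>0$, all large $N$ and all projections $P_0,Q$,
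\begin{equation}\label{eq:transfer}
\err(P_0,Q)>\eps\quad\Longrightarrow\quad\P\big(\err(P,Q)>\delta\big)\ge\tfrac12.
\end{equation}

Suppose that there are counterexamples with $N\to\infty$ and $\delta\to0$. Along a subsequence, $(P_0,Q)$ converges in joint moments to a pair of projections that is not free. Freeness is unaffected by taking complements, so we may assume that $P\le P_0$ and $\tr P_0\to p_0\ge p$. The joint moments of the limiting pair are determined by the two traces and by the limiting eigenvalue distribution $\nu$ of the compression of $Q$ to the range of $P_0$. Thus $\nu$ differs from its value $\nu'$ for a free pair.

By Voiculescu's theorem and the free compression formula \cite[Lecture 14]{NS06}, the eigenvalue distribution of the compression of $Q$ to the range of $P$ converges in probability to a measure $\nu_t$, where $t=p/p_0$. The $k$th free cumulant of $\nu_t$ is $t^{k-1}$ times that of $\nu$, so $\nu_t\ne\nu'_t$. Applying the same construction to a Haar conjugate of $Q$ shows that $\nu'_t$ is the measure belonging to a free pair. Hence $\err(P,Q)$ converges in probability to a positive number. This contradiction proves \eqref{eq:transfer}.

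Now, given $P_0,Q_0$, construct $P$ from $P_0$ and $Q$ from $Q_0$, with the prescribed ranks and independently of each other and of $g$. Two applications of \eqref{eq:transfer} give a $\delta>0$ with $\P(\err(P,Q^g)>\delta)\ge\frac14\P(\err(P_0,Q_0^g)>\eps)$. The left side is at most $\pi_\delta^{p,q}(G)$.
\end{proof}

Define
\[
D(A,B):=\|AB-BA\|_2^2-2\Var A\,\Var B,\qquad \kappa(G):=\sup_{A,B}\E|D(A,B^g)|,
\]
where $A,B$ range over normal matrices of operator norm at most $1$.

\begin{lemma}\label{lem:comm}
Consider a sequence of groups with $N\to\infty$. If $\pi_\eps(G)\to0$ for every $\eps>0$, or if $\Delta_4(g)\to0$, then $\kappa(G)\to0$.
\end{lemma}

\begin{proof}
For projections, \eqref{eq:square} gives
\[
D(P,Q)=2(1-2\tr P)(1-2\tr Q)\tr P^\circ Q^\circ-2\tr(P^\circ Q^\circ)^2.
\]
In particular $D$ vanishes for free projections. Moreover $\|[P,Q]\|_2^2$ is the integral of $2x(1-x)$ against the eigenvalue distribution of $PQP$, so $|D(P,Q)|\le2\err(P,Q)$. Using Lemma~\ref{lem:moments}(b) in the second case, either hypothesis gives $\sup_{P,Q}\E|D(P,Q^g)|\to0$.

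For fixed $B$, the map $A\mapsto D(A,B)$ is a quadratic form that is unchanged by adding scalars to $A$. If $0\le A\le I$, then $A=\int_0^1P_s\,ds$ with $P_s:=1_{(s,1]}(A)$, and therefore
\[
D(A,B)=\int_0^1D(P_s,B)\,ds-\frac12\int_0^1\!\!\int_0^1D(|P_s-P_t|,B)\,ds\,dt.
\]
Here $|P_s-P_t|$ is again a projection. If $A_1,A_2$ are commuting Hermitian matrices, then $D(A_1+iA_2,B)=D(A_1,B)+D(A_2,B)$, as one sees in a common eigenbasis. Applying these identities in each argument yields $\kappa(G)\le C\sup_{P,Q}\E|D(P,Q^g)|$.
\end{proof}

Most uses of $\kappa(G)\to0$ will go through the following consequence.
\begin{quote}
$(*)$ Along no subsequence are there normal contractions $A,B$, with variances bounded away from zero, such that $\|[A,B^g]\|_2=o(1)$ with probability bounded away from zero.
\end{quote}

\section{The Reduction to Large Fields}\label{sec:reduction}

In this section and the next, $N$ tends to infinity along a sequence. We write $\T$ for the unit circle and for the group of unitary scalar matrices. A group $K$ is \emph{quasisimple} if it is perfect and $K/Z(K)$ is simple. The division into cases in the first lemma is the usual one for linear groups; compare \cite{Asc84} and \cite[Section 4]{GT05}.

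\begin{lemma}\label{lem:structure}
Assume $\kappa(G)\to0$. Then $G$ has an irreducible invariant subspace $V$ of dimension $N-o(N)$, and $\widetilde G:=\T\cdot G|_V$ satisfies $\kappa(\widetilde G)\to0$. For large $N$, the group $\widetilde G$ has a normal subgroup $K\subset G|_V$ that is irreducible on $V$ and is either finite and quasisimple, or compact and connected with simple Lie algebra.
\end{lemma}

\begin{proof}
If $E$ projects onto an invariant subspace, then $D(E,E^g)=-2(\Var E)^2$. So, uniformly, every invariant subspace has dimension $o(N)$ or $N-o(N)$. Adding irreducible summands one at a time, we find one of dimension $N-o(N)$. Extending matrices on $V$ by zero shows that $\kappa(\widetilde G)\to0$. We now write $G$ for $\widetilde G$ and $N$ for $\dim V$, and we take $N$ large.

Let $\mathcal A$ be a unital $*$-subalgebra of $M_N(\C)$ normalized by $G$. By irreducibility, $G$ permutes its minimal central projections $E_1,\dots,E_k$ transitively. If $k\ge2$, the traceless unitary $\sum_je^{2\pi ij/k}E_j$ commutes with all its conjugates, contrary to $(*)$. So $\mathcal A\cong M_a(\C)\otimes I_b$. If $a,b\ge2$, a traceless unitary in $\mathcal A$ and one in its commutant contradict $(*)$. Hence $\mathcal A$ is $\C I$ or $M_N(\C)$. In particular, every normal subgroup of $G$ is scalar or irreducible.

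Suppose that $G/\T$ has a nontrivial abelian normal subgroup, with preimage $H$, and let $h\in H\setminus\T$. Commutators in $H$ are scalar, and $h$ is not central in the irreducible group $H$. Thus $h$ is conjugate to a different multiple of itself, and $\tr h=0$. Write $hh^g=\zeta h^gh$ with $\zeta\in\T$. Since $D(h,h^g)=|1-\zeta|^2-2$, we have $\zeta^2\to-1$ in probability. But then $D(h^2,h^g)\ge|1-\zeta^2|^2-2\to2$, a contradiction.

If $G/\T$ has positive dimension, the identity component of $G$ is therefore $\T K_1\cdots K_k$, where the $K_i$ are commuting compact connected groups with simple Lie algebras. If $G/\T$ is finite, a minimal normal subgroup of it is a product $S_1\times\dots\times S_k$ of nonabelian simple groups. We then let $K_i$ be the commutator subgroup of the preimage of $S_i$, which is finite and quasisimple. These $K_i$ also commute, because the commutator map $K_i\times K_j\to\T$ is a homomorphism in each variable and $K_i$ is perfect.

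In both cases $G$ permutes the $K_i$, and their product is irreducible. The linear span of each $K_i$ thus has trivial center and is a full matrix algebra of size at least two. If $k\ge2$, choose traceless unitaries $A$ and $B$ in the spans of $K_1$ and $K_2$. With probability at least $\frac12$ we have $K_2^g\ne K_1$, and then $[A,B^g]=0$. So $k=1$ by $(*)$. Finally, $K:=K_1$ is generated by commutators, so it lies in the group we had before adjoining scalars.
\end{proof}

For the rest of this section and in the next, $G$ and $N$ stand for $\widetilde G$ and $\dim V$, and $K$ is as in Lemma~\ref{lem:structure}. We keep the assumption $\kappa(G)\to0$.

\begin{lemma}\label{lem:connected}
If $K$ is connected and $N$ is large, then $K$ is conjugate in $\Ub(N)$ to $SU(N)$, $SO(N)$ or $Sp(N)$.
\end{lemma}

\begin{proof}
Let $\mathfrak p$ be $i$ times the Lie algebra of $K$. It consists of traceless Hermitian matrices. Let $X_1,\dots,X_\ell$ be an orthonormal basis of $\mathfrak p$ for $\|\cdot\|_2$. By Schur's lemma,
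\[
\sum_aX_a^2=\ell I\qquad\text{and}\qquad\sum_a[X_a,[X_a,X]]=\rho\ell X\quad(X\in\mathfrak p).
\]
Here $\rho=C_{\rm ad}/C(\lambda)$ is the ratio of the Casimir eigenvalues of the adjoint representation and of our representation, whose highest weight we call $\lambda$.

For $X$ uniform on the unit sphere of $\mathfrak p$,
\[
\E\tr X^4=\frac1{\ell(\ell+2)}\sum_{a,b}\big(2\tr X_a^2X_b^2+\tr(X_aX_b)^2\big)\le3,
\]
since $\tr(X_aX_b)^2\le\tr X_a^2X_b^2$. Fix a unit vector $X\in\mathfrak p$ with $\tr X^4\le3$. The law of $X^g\in\mathfrak p$ is invariant under the irreducible action of $K$, so its covariance is $\ell^{-1}$ times the identity. Hence $\E\|[X,X^g]\|_2^2=\rho$.

Let $A:=f(X)$, where $f(x)=\max(-R,\min(x,R))$ and $R\ge2$ is fixed. Then $\|X-A\|_2\le\sqrt3/R$. Since $f$ is $1$-Lipschitz, $\|[f(X),Y]\|_2\le\|[X,Y]\|_2$ for every $Y$, as one sees in an eigenbasis of $X$. Using this twice,
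\[
\rho\ge\E\|[A,A^g]\|_2^2\ge2(1-\sqrt3/R)^4-R^4\kappa(G).
\]
As $R$ is arbitrary, $C(\lambda)/C_{\rm ad}\le\frac12+o(1)$.

A fixed Lie algebra has only finitely many irreducible representations with $C(\lambda)\le C_{\rm ad}$. So the Lie algebra of $K$ is classical, of rank tending to infinity. Recall that $C(\lambda)=\langle\lambda,\lambda+2\varrho\rangle$, where $\varrho$ is half the sum of the positive roots. For the $j$th fundamental weight, $C(\lambda)/C_{\rm ad}$ equals
\[
\frac{j(n-j)(n+1)}{2n^2}\ \text{ for }\mathfrak{su}(n),\qquad\frac{j(n-j)}{2(n-2)}\ \text{ for }\mathfrak{so}(n),\qquad\frac{j(2n+2-j)}{4(n+1)}\ \text{ for }\mathfrak{sp}(2n),
\]
except that the spin weights give $n(n-1)/(16(n-2))$. This is $\frac12+o(1)$ for the defining representation and its dual, and at least $1-o(1)$ for the other fundamental weights. For dominant weights $C(\lambda+\lambda')\ge C(\lambda)+C(\lambda')$, so the ratio is also at least $1-o(1)$ for every other nonzero weight. Thus our representation is the defining one or its dual.
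\end{proof}

Now let $K$ be finite and set $S:=K/Z(K)$. An element of $G$ that acts trivially on $S$ also acts trivially on the perfect group $K$, and so is scalar. Therefore $S\subset G/\T\subset\Aut(S)$. Since $|S|\ge N^2\to\infty$, the classification of finite simple groups shows that $S$ is alternating or of Lie type. For automorphism groups and Schur multipliers we refer to \cite[Sections 2.5, 5.2 and 6.1]{GLS98}.

\begin{lemma}\label{lem:alternating}
For large $N$, the group $S$ is not alternating.
\end{lemma}

\begin{proof}
Suppose that $S=\mathsf A_n$ along a subsequence. Then $n\to\infty$, the group $G/\T$ is $\mathsf A_n$ or $\mathsf S_n$, and $K$ is $\mathsf A_n$ or its double cover.

In the double cover, the nontrivial central element acts as $-I$. A lift $h$ of $(12)(34)$ anticommutes with a lift of $(13)(24)$, so $\tr h=0$. Lifts of even permutations with disjoint supports commute. Hence $[h,h^g]=0$ with probability $1-O(1/n)$, contrary to $(*)$.

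Let $K=\mathsf A_n$. Let $s$ be the least number of points moved by an element $h\in K$ with $\operatorname{Re}\tr h\le\frac34$, and fix such an $h$. It exists because $\tr$ has mean zero on $K$. An element with two fixed points is conjugate in $K$ to its inverse, and so has real trace. We claim that
\begin{equation}\label{eq:support}
\text{if $x\in K$ moves $t$ points, $k\ge2$ and $kt<s$, then }\tr x>(3/4)^{1/k}.
\end{equation}
Indeed, $\tr x$ is real and positive. A product of $k$ independent uniform $K$-conjugates of $x$ moves fewer than $s$ points, and by Schur's lemma its expected normalized trace is $(\tr x)^k$. Passing to a subsequence, we have two cases.

\emph{Case 1: $s=o(n)$.} There is a $3$-cycle $y$ such that $hy$ moves fewer than $s$ points. As $y^3=I$, we have $\operatorname{Re}\tr y\ge-\frac12$, and so
\[
\|h+I\|_2\ge\operatorname{Re}\tr(hy+y)\ge\tfrac14.
\]
Thus $-\frac{31}{32}\le\tr h\le\frac34$, and $\Var h$ is bounded below. The group commutator of $h$ and $h^g$ moves at most three times as many points as their supports have in common. In expectation this is at most $3s^2/n=o(s)$. By \eqref{eq:support}, the normalized trace of the commutator tends to $1$ in probability. Hence $\|[h,h^g]\|_2\to0$ in probability, contrary to $(*)$.

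\emph{Case 2: $s\ge cn$.} By \eqref{eq:support}, a $3$-cycle has normalized trace $1-O(1/n)$. The same holds in an irreducible representation $S^\lambda$ of $\mathsf S_n$ whose restriction contains ours. The sum of the $n(n-1)(n-2)/3$ three-cycles equals the sum of the squares of the Jucys--Murphy elements minus $\binom n2$. It therefore acts on $S^\lambda$ as $\sum_{(i,j)\in\lambda}(j-i)^2-\binom n2$, and so
\[
\sum_{(i,j)\in\lambda}(j-i)^2\ge n^3/3-O(n^2).
\]
Transposing $\lambda$ if necessary, assume that its first row is at least as long as its first column. An arm or leg of length $a$ of a diagonal box contributes $1^2+\dots+a^2\le a\lambda_1^2/3$ to the sum. The sum is thus at most $n\lambda_1^2/3$, and $\lambda_1\ge n-O(1)$.

Write $\lambda=(n-k,\nu)$, where $\nu$ is a partition of $k$ and $1\le k=O(1)$. Then $S^\lambda$ remains irreducible on $\mathsf A_n$, and up to scalars $G$ acts through the image of $\mathsf S_n$. By Pieri's rule and the hook length formula, $S^\lambda$ is an invariant subspace of codimension $o(N)$ in
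\[
\operatorname{Ind}_{\mathsf S_k\times\mathsf S_{n-k}}^{\mathsf S_n}(S^\nu\otimes1).
\]
This space is an orthogonal sum of $\binom nk$ subspaces of equal dimension, which $\mathsf S_n$ permutes. The projection onto $\lfloor\frac12\binom nk\rfloor$ of them commutes with all its conjugates. Its compression $A$ to $S^\lambda$ has $\Var A\to\frac14$, while $[A,A^g]$ has rank $o(N)$. This again contradicts $(*)$.
\end{proof}

We may now assume that $S$ is of Lie type. We use Gluck's bound \cite{Glu93,Glu95}: there is an absolute constant $\lambda_0<1$ such that, in every nontrivial irreducible representation of a finite quasisimple group of Lie type,
\begin{equation}\label{eq:gluck}
|\tr x|\le\lambda_0\quad\text{for all noncentral }x.
\end{equation}

Suppose that $S$ is not a Suzuki or Ree group. For large $N$, the universal central extension of $S$ is $\bG^F$, where $\bG$ is a simply connected simple algebraic group defined over a field $\F$ with $r$ elements and $F$ is the Frobenius map. The group $K$ is a quotient of $\bG^F$. Fix an $F$-stable Borel subgroup $\bB$ and an $F$-stable maximal torus in it. Let $\bX_\gamma$ denote the root subgroups and $\gamma_0$ the highest root. The $F$-fixed points of $\langle\bX_{\gamma_0},\bX_{-\gamma_0}\rangle$ form a copy of $SL_2(\F)$, in which $\bX_{\gamma_0}^F$ is the upper unitriangular group. We write
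\begin{equation}\label{eq:uw}
u(a)\ \text{ and }\ w\quad\text{for the unitaries representing}\quad\begin{pmatrix}1&a\\0&1\end{pmatrix}\ \text{ and }\ \begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\end{equation}
Call a unitary $Y$ \emph{semilinear} if $u(a)^Y=u(t\sigma(a))$ for all $a\in\F$, for some $t\in\F^\times$ and $\sigma\in\Aut(\F)$. The semilinear unitaries form a group.

\begin{lemma}\label{lem:root}
Let $S$ be of Lie type and not a Suzuki or Ree group. Then $r\to\infty$. Moreover, with probability at least an absolute constant $c>0$, we have $g=Y_1wY_2$ with $Y_1,Y_2$ semilinear.
\end{lemma}

\begin{proof}
Every automorphism of $S$ lifts uniquely to $\bG^F$ and is a product of inner, diagonal, field and graph automorphisms. Those that do not interchange long and short roots form a subgroup of index at most two. Diagonal automorphisms, field automorphisms and length-preserving graph automorphisms act semilinearly on $\bX_{\gamma_0}^F$. We may therefore write $g=xg_0$, where $x$ is the image of a uniform element of $\bG^F$, and $g_0$ is independent of $x$ and is semilinear with probability at least $\frac12$.

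Let $\bP\supset\bB$ be the parabolic subgroup normalizing $\bX_{\gamma_0}$. It acts on $\bX_{\gamma_0}$ by scalars, so the elements of $\bP^F$ are semilinear. We use the Bruhat decomposition of $\bG/\bP$; see \cite[Chapters 1 and 2]{Car85}. The cells are indexed by the long roots $\gamma$, and for $x\bP$ in the cell of $\gamma$ the group $x\bX_{\gamma_0}x^{-1}$ is $\bB$-conjugate to $\bX_\gamma$. The open cell is that of $-\gamma_0$. An $F$-stable cell of dimension $\ell$ has $r^\ell$ rational points, which form one $\bB^F$-orbit. Applying a simple reflection to $\gamma$ changes the dimension of the cell by at most one, and a cell of codimension $j$ is reached from the open cell by $j$ simple reflections.

In the usual coordinates for a classical root system, a root reached from $-\gamma_0$ in $j$ steps involves only the first and last $j+2$ coordinates. Exceptional systems have at most $240$ roots. So there are at most $C(j+1)^2$ cells of codimension $j$, uniformly in the type and rank. Since $\sum_j(j+1)^2r^{-j}\le C$, the point $x\bP$ lies in any given $F$-stable cell of codimension $j$ with probability at least $cr^{-j}$. For $j=0$ this gives $\P(x\in\bB^Fw\bP^F)\ge c$, which proves the second assertion.

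Suppose that $r$ is bounded along a subsequence. Then $\bG$ is classical, of rank tending to infinity. Take
\[
\gamma=e_{n-1}-e_2\ \text{ in }A_{n-1},\qquad\gamma=-2e_2\ \text{ in }C_n,\qquad\gamma=-e_3-e_4\ \text{ in }B_n\text{ and }D_n.
\]
The cell of $\gamma$ is $F$-stable and has codimension at most four. The long roots $\gamma$ and $\gamma_0$ are orthogonal, so $\bX_\gamma$ and all its $\bB$-conjugates commute with $\bX_{\gamma_0}$. Hence $u(1)$ commutes with $u(1)^g$ with probability at least $cr^{-4}$. By \eqref{eq:gluck}, $\Var u(1)\ge1-\lambda_0^2$. This contradicts $(*)$.
\end{proof}

\section{The Obstruction over Large Fields}\label{sec:large}

We first consider an arbitrary finite-dimensional unitary representation of $SL_2(\F)$, $|\F|=r$, with the notation \eqref{eq:uw}. Let $\psi$ be a nontrivial additive character of $\F$ that is invariant under $\Aut(\F)$. Let $\Gamma$ be the character group of $\F^\times$, a cyclic group of order $r-1$ that we write additively. Define spectral projections $E_x$, and normal contractions $A_\alpha,B_\beta$ for $\alpha,\beta\in\Gamma$, by
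\[
u(a)=\sum_{x\in\F}\psi(ax)E_x,\qquad A_\alpha:=\sum_{x\ne0}\alpha(x)E_x,\qquad B_\beta:=A_\beta^w.
\]
If $u(a)^Y=u(t\sigma(a))$ for all $a$, then $E_x^Y=E_{\sigma(x)/t}$, and so
\begin{equation}\label{eq:twist}
A_\alpha^Y=\alpha'(t)A_{\alpha'},\qquad\text{where }\alpha':=\alpha\circ\sigma^{-1}.
\end{equation}

We use two tests. Let $J$ be the arc centered at $1$ that occupies one hundredth of $\T$. For independent and uniform $\alpha,\beta\in\Gamma$ and $z,z'\in\T$, define the random projections
\begin{equation}\label{eq:PQ}
P:=1_J(zA_\alpha),\qquad Q:=1_J(z'A_\beta).
\end{equation}
For fixed $\alpha,\beta\in\Gamma$, define
\begin{equation}\label{eq:word}
W(\alpha,\beta):=(A_\alpha B_\beta A_{-\alpha}B_\beta A_\alpha B_{-2\beta})(A_{-\alpha}B_\beta A_\alpha B_\beta A_{-\alpha}B_{-2\beta}).
\end{equation}

\begin{lemma}\label{lem:sl2}
Let $\theta$ be the proportion of the dimension occupied by nontrivial irreducible constituents. For large $r$, and with absolute constants,
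\[
\E\tr1_{[1/2,1]}(PQ^wP)\ge c\,\theta\qquad\text{and}\qquad\tr W(\alpha,\beta)=\theta+O(1/r)\ \text{ for all }\alpha,\beta.
\]
\end{lemma}

\begin{proof}
The unnormalized versions of both quantities are additive over direct sums and vanish in the trivial representation. Twisting a representation by conjugation with $\diag(t,1)$ multiplies $A_\alpha$ by $\alpha(t)$ and $B_\beta$ by $\beta(t)^{-1}$. These factors are absorbed by $z,z'$ in \eqref{eq:PQ}, and they cancel in \eqref{eq:word}. By Clifford's theorem, the restriction of an irreducible representation of $GL_2(\F)$ is a sum of such twists of any one constituent. It therefore suffices to prove the lemma, with $\theta=1$, for an irreducible representation of $GL_2(\F)$ of dimension greater than one. The dimension is then $r-1$, $r$ or $r+1$.

\emph{Step 1: weighted shifts.} We use the Kirillov model; see \cite{PS83}. Let $h(t)$ represent $\diag(t,1)$, so that $E_x^{h(t)}=E_{x/t}$. The $E_x$ with $x\ne0$ have a common nonzero rank. This rank must be one, and $E_0$ has rank at most two. Choose a unit vector $f$ in the range of $E_1$, and for $\xi\in\Gamma$ set
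\[
e_\xi:=(r-1)^{-1/2}\sum_{x\ne0}\xi(x)\,h(1/x)f.
\]
These vectors are orthonormal, and
\[
h(t)e_\xi=\xi(t)e_\xi,\qquad A_\alpha e_\xi=e_{\xi+\alpha}.
\]
Let $\Gamma_0$ be the set of at most two characters by which the group $h(\F^\times)$ acts on the range of $E_0$. For $\xi\notin\Gamma_0$, the $\xi$-eigenspace of this group is $\C e_\xi$. If $\omega$ is the central character, then $w^*h(t)w=\omega(t)h(t)^{-1}$. Hence $we_{\omega-\xi}=\phi(\xi)e_\xi$ for some $\phi(\xi)\in\T$ whenever $\xi\notin\Gamma_0$. It follows that
\begin{equation}\label{eq:shift}
B_\beta e_\xi=\frac{\phi(\xi-\beta)}{\phi(\xi)}\,e_{\xi-\beta}\qquad\text{if }\xi,\ \xi-\beta\notin\Gamma_0.
\end{equation}
We set $\phi=1$ on $\Gamma_0$. Nothing else about $\phi$ will be needed. Write $\xi_{ij}:=\xi+i\alpha-j\beta$. Then $A_\alpha$ increases $i$ by one, and $B_\beta$ increases $j$ by one with the weight \eqref{eq:shift}.

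\emph{Step 2: the word.} Apply \eqref{eq:word} to $e_\xi$, from right to left. The path visits the $\xi_{ij}$ with $i\in\{0,-1\}$ and $j\in\{0,-1,-2\}$, and it ends at $\xi$. For each of the two values of $i$, the index $j$ makes each of the moves $0\to-2$, $-2\to-1$ and $-1\to0$ exactly once. The weights therefore cancel, provided that the six points avoid $\Gamma_0$. So $W(\alpha,\beta)e_\xi=e_\xi$ for all but at most twelve $\xi$. As $\|W(\alpha,\beta)\|\le1$, this proves the second claim.

\emph{Step 3: regions of almost constant weight.} Let $L$ be a large absolute constant, chosen in Step 4. Divide $\T$ into $7L$ equal arcs, and color each $\xi\in\Gamma$ by the arc containing $\phi(\xi)$. Call $(\xi,\alpha,\beta)$ \emph{monochromatic} if all $\xi_{ij}$ with $0\le i,j\le L$ have the same color.

By Gallai's theorem \cite[Chapter 2]{GRS90}, there is $R=R(L)$ such that every $7L$-coloring of $\{0,\dots,R\}^2$ is constant on some set $(i_0,j_0)+k\{0,\dots,L\}^2$ with $1\le k\le R$. For an arbitrary triple $(\xi,\alpha,\beta)$, apply this to the coloring of $(i,j)$ by the color of $\xi_{ij}$. We obtain a monochromatic triple $(\xi_{i_0j_0},k\alpha,k\beta)$. Multiplication by $k$ is at most $k$-to-one on the cyclic group $\Gamma$, so each triple is obtained at most $(R+1)^5$ times. Hence at least $(r-1)^3/(R+1)^5$ triples are monochromatic.

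Call a monochromatic triple \emph{good} if its $(L+1)^2$ points are distinct and avoid $\Gamma_0$. Only $O_L(r^2)$ triples violate one of these conditions. For large $r$, the good triples thus form a proportion at least $c(L)>0$ of $\Gamma^3$.

\emph{Step 4: counting eigenvalues.} We use trial vectors, as in lower bounds for Lifshitz tails. Fix $\alpha,\beta,z,z'$, and let $\Omega$ be the set of $\xi$ for which $(\xi,\alpha,\beta)$ is good. For $\xi\in\Omega$ define the unit vector
\[
v_\xi:=\frac1L\sum_{0\le i,j<L}z^i(z')^je_{\xi_{ij}}.
\]
The weights in \eqref{eq:shift} are within $1/L$ of $1$ on this region, so
\[
\|zA_\alpha v_\xi-v_\xi\|\le\sqrt{2/L},\qquad\|z'B_\beta v_\xi-v_\xi\|\le\sqrt{2/L}+1/L.
\]
The matrices $zA_\alpha$ and $z'B_\beta$ are normal, and their eigenvalues outside $J$ are bounded away from $1$. Therefore $\|Pv_\xi-v_\xi\|$ and $\|Q^wv_\xi-v_\xi\|$ are at most $C/\sqrt L$. We choose $L$ so that this implies $\langle v_\xi,PQ^wPv_\xi\rangle\ge\frac34$.

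Let $\Pi:=1_{[1/2,1]}(PQ^wP)$. Since $PQ^wP\le\frac12(I+\Pi)$, we have $\langle v_\xi,\Pi v_\xi\rangle\ge\frac12$. Each $v_\xi v_\xi^*$ is bounded by the projection onto the basis vectors occurring in $v_\xi$, and each basis vector occurs in at most $L^2$ of the $v_\xi$. So $\sum_{\xi\in\Omega}v_\xi v_\xi^*\le L^2I$, and
\[
\Tr\Pi\ge L^{-2}\sum_{\xi\in\Omega}\langle v_\xi,\Pi v_\xi\rangle\ge\frac{|\Omega|}{2L^2}.
\]
By Step 3, $\E|\Omega|\ge c(L)(r-1)$, which proves the first claim.
\end{proof}

We return to the groups $G$, $K$ and $S$ of Section~\ref{sec:reduction}.

\begin{lemma}\label{lem:lie}
Let $S$ be of Lie type and not a Suzuki or Ree group. There is an absolute constant $c>0$ such that $\pi_c(G)\ge c$ and $\Delta_{12}(g)\ge c$ for large $N$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:root}, $r\to\infty$, so Lemma~\ref{lem:sl2} applies to the representation of $SL_2(\F)$ on $\C^N$. Since $\operatorname{Re}\tr u(1)\ge1-2\theta$, the bound \eqref{eq:gluck} gives $\theta\ge(1-\lambda_0)/2$.

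Take $P,Q$ from \eqref{eq:PQ}, independently of $g$. By \eqref{eq:twist}, the law of each is invariant under conjugation by a semilinear unitary. For fixed $g=Y_1wY_2$ as in Lemma~\ref{lem:root}, the spectrum of $PQ^gP$ thus has the same law as that of $PQ^wP$. Hence
\[
\E\tr1_{[1/2,1]}(PQ^gP)\ge c.
\]
Conjugation by $\diag(t,t^{-1})$ shows that $E_x$ and $E_{t^2x}$ have the same rank, so $\tr E_x\le2/(r-1)$ for $x\ne0$. With probability $1-O(1/r)$, both $\alpha$ and $\beta$ have order at least $100$, and then $\tr P,\tr Q\le\frac1{25}$. In that case $\mu_{\tr P,\tr Q}$ is supported in $[0,\frac14]$, so that
\[
\err(P,Q^g)\ge\tfrac14\tr1_{[1/2,1]}(PQ^gP).
\]
Thus $\E\,\err(P,Q^g)\ge c$ for large $N$. Since $\err\le1$, this gives $\pi_{c/2}(G)\ge c/2$.

Next let $\alpha=\beta$ generate $\Gamma$, and let $W$ be \eqref{eq:word} with each $B_{k\beta}$ replaced by $A_{k\beta}^g$. Conjugation by $\diag(t,t^{-1})$ multiplies $A_\xi$ by $\xi(t)^2$, so $\tr A_\xi=0$ when $2\xi\ne0$. Hence $W$ is a word of order six. If $g=Y_1wY_2$, then $W$ is conjugate to some $W(\alpha',\beta')$, because the scalar factors from \eqref{eq:twist} cancel. So $\E|\tr W|^2\ge c$, and Lemma~\ref{lem:moments}(b) completes the proof.
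\end{proof}

For Suzuki and Ree groups the highest root does not supply a copy of $SL_2$, and we use pairs of involutions instead.

\begin{lemma}\label{lem:suzuki}
Let $S$ be ${}^2B_2(r)$, ${}^2G_2(r)$ or ${}^2F_4(r)$. There is an absolute constant $c>0$ such that $\pi_c(G)\ge cN^{-2/3}$ for large $N$.
\end{lemma}

\begin{proof}
Here $r\to\infty$, so the Schur multiplier is trivial and $K=S$. By \cite{LS74}, $N$ is at least $cr^{3/2}$, $cr^2$ and $cr^{11/2}$ in the three cases. We find an involution $x\in K$ such that $xx^g$ has order at most $32$ with probability at least $cN^{-2/3}$.

The group ${}^2B_2(r)$ has $(r^2+1)(r-1)$ involutions, all conjugate. Their centralizers are the Sylow $2$-subgroups, which have order $r^2$ and intersect trivially \cite{Suz62}. The subgroup ${}^2B_2(2)\cong C_5\rtimes C_4$ contains involutions $x,y$ whose product has order five. Conjugating $y$ by the centralizer of $x$ gives $r^2$ distinct involutions with this property. So $\P((xx^g)^5=I)\ge1/r$.

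In ${}^2G_2(r)$ all involutions are conjugate. In the action on $r^3+1$ points they correspond bijectively, through their fixed point sets, to the blocks of the Ree unital, in which each block has $r+1$ points and any two points lie in one block \cite{Lun66,War66}. There are $r^2(r^2-r+1)$ blocks, and each meets $(r+1)(r^2-1)$ others. So $x$ and $x^g$ have a common fixed point with probability at least $1/r$. A point stabilizer has a normal subgroup of exponent nine with cyclic quotient. The product of two of its involutions lies in that subgroup, so $\P((xx^g)^9=I)\ge1/r$.

The group ${}^2F_4(r)$ has a split $BN$-pair with dihedral Weyl group of order $16$ and parameters $r,r^2$. The center $Z$ of the unipotent radical of its Borel subgroup $B$ lies in a root subgroup, and all outer automorphisms are field automorphisms, which normalize $Z$; see \cite[Chapters 2 and 3]{GLS98}. Take an involution $x\in Z$. Then $x^g\in yZy^{-1}$ with $y$ uniform in $K$. The three largest Bruhat cells have sizes $|B|r^{12}$, $|B|r^{11}$ and $|B|r^{10}$. Only two elements of the Weyl group send the root of $Z$ to its negative. So, with probability at least $r^{-2}/16$, the element $y$ lies in a cell $BnB$ for which $n$ does not do so. Two root subgroups that are not opposite generate a $2$-group, and $B$ normalizes $Z$. On this event $xx^g$ is therefore a unipotent element of $F_4\subset GL_{26}$ in characteristic two, and its order divides $32$.

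In each case let $P:=(I+x)/2$. When $xx^g$ has order at most $32$, the involutions $x$ and $x^g$ generate a dihedral group of bounded order, so the eigenvalues of $PP^gP$ lie in a fixed finite set. By \eqref{eq:gluck}, $p:=\tr P$ lies in a fixed compact subset of $(0,1)$. The mean distance to that finite set under $\mu_{p,p}$ is positive and continuous in $p$. Hence $\err(P,P^g)\ge c$ on the event in question.
\end{proof}

\section{The Classical Groups and Proofs of the Theorems}\label{sec:proofs}

Asymptotic freeness for the classical groups is known \cite{Voi91,CS06}. To obtain a rate that is uniform over complex matrices, we include the usual Schwinger--Dyson argument; compare \cite[Section 5.4]{AGZ10}.

\begin{lemma}\label{lem:classical}
Let $G\subset\Ub(N)$ be any closed subgroup, and let $W$ be a word of order $m$ in $g$. Then for all $t>0$,
\[
\P\Big(|\tr W|>C_m\frac{d(G)+1}N+t\Big)\le4e^{-c_mN^2t^2}.
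\]
In particular $\E|\tr W|\le C_m'(d(G)+1)/N$.
\end{lemma}

\begin{proof}
We may assume that $N$ is large and $d(G)\le N/2$. First let $G$ be $SO(N)$ or $Sp(N)$. The function $g\mapsto\tr W$ is $2m/\sqrt N$-Lipschitz for the Frobenius norm. By concentration on these groups \cite[Theorem 5.17]{Mec19},
\begin{equation}\label{eq:conc}
\P(|\tr W-\E\tr W|>t)\le4e^{-c_mN^2t^2}.
\end{equation}
It thus suffices to show that $\E|\tr Y|=O(1/N)$ for every nonempty alternating product $Y$ of bounded traceless factors $A_i$ and $B_i^g$. We use induction on the number of factors. A single factor has trace zero. For any other odd number, multiply the last factor into the first and center it, which leaves two shorter products.

For an even number, write the product cyclically as $W=B_1^gA_2\cdots B_m^gA_1$. Let $E_{ij}$ be the matrix units, and let $\Theta$ be $I$ or the standard symplectic matrix. The matrices $X_{ij}:=E_{ji}-\Theta E_{ij}\Theta^{-1}$ lie in the complexified Lie algebra of $G$. By invariance of Haar measure, the derivative of $\Tr(E_{ij}W)$ in the direction $X_{ij}$ has mean zero. This derivative replaces each $B_k^g$ in turn by $[X_{ij},B_k^g]$. For contractions $Y,Z$,
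\[
\frac1{N^2}\sum_{i,j}\Tr(E_{ij}YX_{ij}Z)=\tr Y\tr Z-\frac1{N^2}\sum_{i,j}(Y\Theta)_{ji}(\Theta^{-1}Z)_{ji}=\tr Y\tr Z+O(1/N).
\]
Summing over $i,j$, the term with $Y=I$ gives $\E\tr W$, and we obtain
\[
\E\tr W=\sum\pm\,\E[\tr Y\tr Z]+O(m/N).
\]
The sum is over the ways of cutting $W=YZ$ into two nonempty products. It is $O(1/N)$ by induction, and \eqref{eq:conc} completes the induction step.

For general $G$, let $V$ be a classical subspace of codimension $d(G)$. Replace each $A_i$ and $B_i$ by its centered compression to $V$. This changes the normalized trace of the word by at most $C_md(G)/N$. The restriction $g|_V$ has the same law as its product with an independent Haar element of the classical subgroup. Conditioning on $g$ reduces the claim to the case above.
\end{proof}

Two observations are common to both proofs. First, let $U$ be any random element of $G$, independent of $g$. Then $gU$ is Haar distributed, and $(A,B^{gU})$ is conjugate to $(A^{g^*},B^U)$. Conditioning on $g$ gives
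\begin{equation}\label{eq:haar}
\Delta_m(g)\le\Delta_m(U),\qquad\pi^{p,q}_\delta(G)\le\sup_{\Pi_1,\Pi_2}\P\big(\err(\Pi_1,\Pi_2^U)>\delta\big),
\end{equation}
where the supremum is over the prescribed ranks. Second, let $\widetilde G$ be as in Lemma~\ref{lem:structure}, with Haar element $\tilde g$. Extending matrices on $V$ by zero changes $\err$ by $o(1)$, since $\mu_{p,q}$ is continuous in $(p,q)\in[0,1]^2$. So for fixed $c>0$ and large $N$,
\begin{equation}\label{eq:extend}
\pi_{c/2}(G)\ge\pi_c(\widetilde G),\qquad\Delta_m(g)\ge\tfrac12\Delta_m(\tilde g).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (b) follows from Lemma~\ref{lem:moments}(a) and Lemma~\ref{lem:classical}.

For part (a), by \eqref{eq:haar} and Lemma~\ref{lem:ranks} it suffices to prove the stated lower bounds for $\pi_\delta(G)$. Suppose that one of them fails. Then there is a sequence with $N\to\infty$, $\delta\to0$ and $d(G)\ge\eps N$, along which either
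\begin{enumerate}
\item[(i)] $\pi_\delta(G)<\delta$ and $G$ does not have Suzuki--Ree type, or
\item[(ii)] $\pi_\delta(G)<\delta N^{-2/3}$.
\end{enumerate}
In both cases $\kappa(G)\to0$ by Lemma~\ref{lem:comm}. Let $V$ and $K$ be given by Lemma~\ref{lem:structure}. Since $d(G)\ge\eps N$, the subspace $V$ is not classical for large $N$. By Lemmas~\ref{lem:connected} and~\ref{lem:alternating}, $K$ is therefore a finite group of Lie type. By Lemma~\ref{lem:lie} and \eqref{eq:extend}, it must be a Suzuki or Ree group for all large $N$. This contradicts (i) directly. It contradicts (ii) by Lemma~\ref{lem:suzuki} and \eqref{eq:extend}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Part (a) is contained in Lemma~\ref{lem:classical}. If $d(G)\le N/2$, let $E$ project onto a classical subspace of codimension $d(G)$. It commutes with $U$, so
\[
\Delta_1(U)\ge\Var E\ge\frac{d(G)}{2N},
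\]
which gives (b) and (c). Now let $d(G)>N/2$.

If (b) fails, then by \eqref{eq:haar} there is a sequence of such groups, not of Suzuki--Ree type, with $N\to\infty$ and $\Delta_{12}(g)\to0$. Lemma~\ref{lem:comm} gives $\kappa(G)\to0$. As in the previous proof, $K$ is a finite group of Lie type, and by assumption it is not a Suzuki or Ree group. This contradicts Lemma~\ref{lem:lie} and \eqref{eq:extend}.

For (c), Theorem~\ref{thm:main}(a) with $p=q=\eps=\frac12$ gives an absolute $\delta>0$ and projections $P,Q$ with $\P(\err(P,Q^U)>\delta)\ge\delta N^{-2/3}$. Let $m$ and $\eta$ correspond to $\delta$ in Lemma~\ref{lem:moments}(a). By both parts of that lemma,
\[
\eta^2\delta N^{-2/3}\le\sum_{j=1}^m\E\big|\tr\big(P^\circ(Q^\circ)^U\big)^j\big|^2\le2m\big(\Delta_{2m}(U)+1/N\big).
\]
This proves (c) with $m_0=2m$. The last assertion of the theorem follows from (a) and (c).
\end{proof}

\end{document}
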